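# Spike and Slab Effect Selection for Additive Quantile Regression with a Growing Basis: Kinks, Curves and Sharp Conditions for Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Klein, Lee and Mateu (2026) decide whether a covariate acts nonlinearly on a conditional quantile by combining a Demmler–Reinsch spline basis with a spike and slab prior. The prior is elicited so that inclusion should indicate an effect of supremum norm above a threshold $c$, and the decomposition is justified by letting the basis dimension $D$ grow with the sample size $n$. We ask what the inclusion probability measures in this limit. We consider a fixed number of covariates, equidistant knots, regular design and error distributions, and effects whose derivatives have bounded variation. If the elicitation is fixed, $D\to\infty$ and $D^4=o(n)$, the nonlinear inclusion probability is asymptotically an explicit function of the squared *kinks* of the true effect. Every smooth nonlinear effect, however large, is therefore dropped, although the posterior estimates it consistently. We then determine which thresholds $c_n$ repair this. Suppose that there are at least two covariates, that $D\to\infty$ with $D^2=o(n)$, and that the elicitation constants vary at most polynomially in $n$. Then selection is consistent for all regular models with $C^\nu$ effects, $2<\nu\le4$, if and only if $D^4/n\ll c_n^2\ll1/D$ and $D^{3-2\nu}=O(c_n^2)$. Such a threshold exists exactly when $D=o(n^{1/5})$.

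**Keywords:** Asymmetric Laplace distribution, Demmler–Reinsch basis, prior elicitation, quadratic variation, selection consistency

## 1 Introduction

Additive quantile regression is often used to classify covariate effects as absent, linear or nonlinear. Klein, Lee and Mateu (2026), henceforth KLM26, do this for the upper quantiles of nitrogen dioxide concentrations. They separate the linear and nonlinear part of each effect with the Demmler–Reinsch (DR) basis of Bach and Klein (2024). Each part receives the normal beta prime spike and slab (NBPSS) prior of Klein et al. (2021), which builds on Scheipl et al. (2012), and is selected if its posterior inclusion probability is at least $1/2$.

Two arguments support the method. First, the spike is scaled to produce effects of supremum norm below $c$ with probability $1-\alpha$, and the slab to produce effects above $c$ with the same probability. Second, spline estimators of both parts are consistent as the basis dimension $D$ grows. It is natural to expect that, with enough data, the selected parts are those larger than $c$. We show that this is not what happens.

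To our knowledge, the large-sample behavior of NBPSS inclusion probabilities has not been studied. Table 1 lists the nearest asymptotic results.

| | Growing basis | Concerns the posterior | Concerns inclusion indicators |
|---|---|---|---|
| Bach and Klein (2024), KLM26 | yes | no | no |
| Sriram and Ramamoorthi (2020), Bach and Klein (2022) | yes | yes | no |
| Rossell and Rubio (2023), with point-mass spikes | no | yes | yes |
| This paper | yes | yes | yes |

*Table 1: Scope of related asymptotic results.*

Two further lines of work are relevant. Narisetty and He (2014) obtain selection consistency in linear models by letting a continuous spike shrink with $n$. In Gaussian process models, an estimated scale parameter is known to tend to zero when the truth is smoother than the prior (Szabó et al., 2013; Karvonen et al., 2020). For noiseless Brownian interpolation, Naslidnyk et al. (2023) identify its limit as a quadratic variation. This last result is the closest precedent for the mechanism studied here. In our setting the scale parameter makes the selection decision, the likelihood is misspecified, and the covariates are dependent.

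Under the regularity conditions of Assumption 1 below, we obtain two main results.

1. For fixed $c$ and $D^4=o(n)$, a range containing the growth conditions of KLM26, we find the limit of the nonlinear inclusion probability. It depends on the true effect only through the jumps of its derivative. For a smooth effect it is at most $\alpha$, whose default is $0.01$.
2. For at least two covariates and tunings that vary at most polynomially in $n$, we give necessary and sufficient conditions for consistent selection over Hölder classes. In particular, dividing $c$ by $\sqrt{D\log D}$ restores consistency under the smoothness and growth conditions of KLM26.

Section 2 describes the model and the questions. Sections 3 and 4 contain the two results, and Section 5 concludes. All proofs are in the Supplementary Material.

## 2 The model and research questions

### 2.1 Effect decomposition

Fix $\tau\in(0,1)$ and the number $J$ of covariates. We observe i.i.d. copies of $(X,Y)\in[0,1]^J\times\mathbb R$, where
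$$Y=\eta^*(X)+U,\qquad \eta^*(x)=\beta_0^*+\sum_{j=1}^Jf_j^*(x_j),\qquad Ef_j^*(X_j)=0 .$$
The true linear part of $f_j^*$ is its $L^2(P^{X_j})$-projection onto the linear functions. The residual is the true nonlinear part $g_j^*$.

Let $m=D-1$ and $h=1/m$. Write $M_k$ for the $k$-fold convolution of the uniform density on $[-\frac12,\frac12]$. The cubic B-splines $B_k(x)=M_4(x/h-k)$, $-1\le k\le m+1$, span a space $\mathcal S$ on $[0,1]$. For $g=\sum_k\xi_kB_k$, put
$$z(g)=h^{-1}(\xi_{k+1}-2\xi_k+\xi_{k-1})_{k=0}^m\in\mathbb R^D,\qquad Q(g)=|z(g)|^2 .$$
The entries of $z(g)$ are the increments of the B-spline coefficients of $g'$. Thus $Q(g)$ is a discrete quadratic variation of the slope.

The fitted predictor is
$$\eta(x)=\beta_0+\sum_j\{\tilde\beta_j\tilde x_j+g_j(x_j)\}.$$
Here $\tilde x_j$ is the empirically standardized covariate, and $g_j$ lies in the space $\mathcal N_j\subset\mathcal S$ of splines empirically orthogonal to the linear functions. The DR basis of $\mathcal N_j$ turns the second-order difference penalty into the identity. The DR coefficients of $g_j$ therefore equal $z(g_j)$ up to a rotation and a scalar factor.

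### 2.2 Prior, elicitation and posterior

Each of the $2J$ parts has a coefficient vector $z\in\mathbb R^d$. For a linear part $z=\tilde\beta_j$ and $d=1$. For a nonlinear part $z=z(g_j)$ and $d=D$. After integrating out the auxiliary parameters, the prior of KLM26 is, independently across parts,
$$z\mid v\sim N_d(0,vI/d),\qquad v\mid\gamma\sim s_\gamma V,\qquad \gamma\sim\text{Bernoulli}(1/2).$$
The variable $V$ has the beta prime distribution with shapes $(1/2,a)$, where $a>0$ is fixed. The scales $s_0<s_1$ of each part are determined by
$$\Pi(\|\text{part}\|_\infty\le c\mid\gamma=1)=\alpha=\Pi(\|\text{part}\|_\infty>c\mid\gamma=0).\tag{1}$$
We write $r=s_0/s_1$. The supremum in (1) may be taken over $[0,1]$ or over the design points. The elicitation absorbs any scalar normalization of the basis.

We call a tuning $(c,\alpha)=(c_n,\alpha_n)$, common to all parts, *admissible* if $\sup_n\alpha_n<1/2$ and $c_n$, $1/c_n$ and $1/\alpha_n$ grow at most polynomially in $n$. The defaults $c=0.1$, $\alpha=0.01$ are admissible.

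The intercept has a fixed Gaussian prior. The working likelihood is asymmetric Laplace, with a $\mathrm{Ga}(a_\delta,b_\delta)$ prior on its inverse scale. Integrating out that parameter gives
$$\Pi(d\eta\mid\text{data})\propto\{b_\delta+L(\eta)\}^{-(n+a_\delta)}\,\Pi(d\eta),\qquad L(\eta)=\sum_{i=1}^n\rho_\tau(Y_i-\eta(X_i)),\tag{2}$$
where $\rho_\tau(u)=u(\tau-1_{\{u<0\}})$. A part is *selected* if $\Pi(\gamma=1\mid\text{data})\ge1/2$. We denote this probability by $p_j$ for the $j$th nonlinear part.

### 2.3 Research questions

Under the prior, $\gamma$ agrees with the indicator of $\{\|\text{part}\|_\infty>c\}$ with probability $1-\alpha$. Does this agreement survive in the posterior as $n$ and $D$ grow? If not, what does $p_j$ measure, and for which tunings is selection consistent?

## 3 Inclusion probabilities under a growing basis

### 3.1 Notation and assumptions

**Assumption 1.**

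- (A1) $P(U\le0\mid X)=\tau$ and $E|U|<\infty$. On a fixed neighborhood of zero, $U$ has a conditional density $p(u\mid x)$ that is Lipschitz in $u$, uniformly in $x$.
- (A2) The joint density $p_X$ and the function $x\mapsto p(0\mid x)$ are continuous and positive on $[0,1]^J$.
- (A3) Each $f_j^*$ is absolutely continuous, with a derivative of bounded variation.
- (A4) $D\to\infty$ and $D^2=o(n)$.

Relative to KLM26, we add the first moment of $U$ and the joint positivity and continuity in (A2). Our smoothness and growth conditions are weaker than theirs. The class in (A3) is that of quantile smoothing splines (Koenker et al., 1994).

We write $O_\Pi$ and $o_\Pi$ for orders in probability under the joint law of the data and a posterior draw.

### 3.2 What the indicator measures

The indicator $\gamma$ depends on a part only through $|z|^2$. Our first result describes this dependence. Define
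$$\Omega(q)=\sqrt r\Big(\frac{1+q/s_0}{1+q/s_1}\Big)^{a+1/2},\qquad \Psi=\frac{\Omega}{1+\Omega}.$$

**Proposition 3.1 (The elicited decision rule).** *Suppose Assumption 1 holds and the tuning is admissible. With probability tending to one, the design is such that the following hold.*

*(a) For a nonlinear part, $\Pi(\gamma=1\mid z)=\Psi(|z|^2)+o(1)$ uniformly in $z\neq0$. Moreover, $\Psi(0)\le\alpha$, and $p_j\ge\Psi(0)$ whatever the responses are.*

*(b) There are constants $\lambda,\lambda'>0$, not depending on the law of $Y$ given $X$, such that for every part*
$$\Pi(\gamma=1\mid z)\le\tfrac12-\lambda'\ \text{ if }|z|^2\le\lambda c^2,\qquad \Pi(\gamma=1\mid z)\ge\tfrac12+\lambda'\ \text{ if }|z|^2\ge c^2/\lambda .$$

See Supplement A.2 for the proof. The threshold elicited for $\|g_j\|_\infty^2$ is thus applied to $Q(g_j)$, and changing $\alpha$ moves it by at most a constant factor.

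To state the limit of $Q(g_j)$, put
$$\Theta(\theta)=\frac1{2\pi}\int_{-\pi}^{\pi}\left|\frac{\sum_kM_6(k-\theta)e^{ik\omega}}{\sum_kM_8(k)e^{ik\omega}}\right|^2d\omega,\qquad K_D(f)=\sum_{t\in(0,1)}\{f'(t+)-f'(t-)\}^2\,\Theta(t/h).$$
The function $\Theta$ is continuous, positive and 1-periodic. It accounts for the position of a kink between two knots. Numerically, $\Theta(0)\approx2.2$ and $\Theta(1/2)\approx1.4$.

**Theorem 3.2 (The indicator measures kinks).** *Suppose Assumption 1 holds, $D^4=o(n)$, and the tuning is admissible with $c$ fixed. Then, for every $j$,*
$$Q(g_j)=K_D(f_j^*)+o_\Pi(1),\qquad p_j=\Psi\{K_D(f_j^*)\}+o_P(1).$$

**Corollary 3.3 (Smooth effects are estimated but dropped).** *If in addition $f_j^*$ is continuously differentiable, then*
$$p_j=\frac{\sqrt r}{1+\sqrt r}+o_P(1)\le\alpha+o_P(1),\qquad\text{although}\qquad\|g_j-g_j^*\|_\infty=o_\Pi(1).$$
*The second statement needs only Assumption 1 and an admissible tuning.*

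Both are proved in Supplement A.6. With the default tuning, the indicator and the event $\{\|g_j\|_\infty>c\}$ agree with prior probability $0.99$. For any smooth nonlinear part larger than $c$, they eventually disagree with posterior probability at least $0.99-o_P(1)$. The limit of $p_j$ is the same as for a covariate without any effect, and it is the smallest value the prior permits.

The opposite error also occurs. A tent function of height $\varepsilon$ and width $\varepsilon^2$ has $K_D\asymp\varepsilon^{-2}$. For every sufficiently small fixed $\varepsilon$, it is therefore selected with probability tending to one.

The next result gives the speed at which a smooth effect fades. For $2<\nu\le4$, let $\mathcal P_\nu$ be the set of laws that satisfy (A1) and (A2) and have all $f_j^*$ in the Hölder class $C^\nu[0,1]$.

**Proposition 3.4.** *For a law in $\mathcal P_\nu$, an admissible tuning, $D\to\infty$ and $D^5=o(n)$,*
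$$D\,Q(g_j)=\int_0^1(f_j^{*\prime\prime})^2+o_\Pi(1).$$

This is also proved in Supplement A.6. A smooth effect thus needs integrated squared curvature of order $Dc^2$ to be selected.

## 4 Consistent effect selection through prior elicitation

We say that selection is *consistent on* $\mathcal P_\nu$ if, under each law in $\mathcal P_\nu$, the selected parts are exactly the nonzero linear and nonlinear parts with probability tending to one.

**Theorem 4.1 (Characterization of consistent tunings).** *Let $J\ge2$ and $2<\nu\le4$, and suppose (A4) holds. An admissible tuning gives consistent selection on $\mathcal P_\nu$ if and only if*
$$\text{(i) } Dc_n^2\to0,\qquad\text{(ii) } nc_n^2/D^4\to\infty,\qquad\text{(iii) }\liminf_nD^{2\nu-3}c_n^2>0 .$$

Each condition excludes one kind of error. Condition (i) keeps smooth effects from being dropped. Condition (ii) keeps sampling noise from being selected. Condition (iii) keeps the approximation error of one covariate from appearing as a nonlinear effect of another, dependent covariate. None of them involves $\alpha_n$.

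**Corollary 4.2.** *Let $J\ge2$ and suppose (A4) holds.*

*(a) An admissible tuning that is consistent on $\mathcal P_\nu$ exists if and only if $D=o(n^{1/5})$.*

*(b) If $D^5\log D=o(n)$, then $c_n=c/\sqrt{D\log D}$, with fixed $c>0$ and $\alpha<1/2$, is consistent on every $\mathcal P_\nu$.*

*(c) Any admissible tuning that is consistent on every $\mathcal P_\nu$ satisfies $c_n=D^{-1/2+o(1)}$.*

See Supplement A.9 for both proofs. KLM26 assume $D^{1+2\nu}=O(n)$ with $\nu>2$, so (b) covers their entire range of $D$.

The necessity of (ii) rests on the following statement.

**Proposition 4.3 (Roughness created by noise).** *Let $X$ be uniform, $\eta^*=0$, and let $U$ be independent of $X$ and satisfy (A1), with density $p_0>0$ at zero. Put*
$$\sigma^2=\frac{\tau(1-\tau)}{p_0^2},\qquad\kappa=\frac{\tau(1-\tau)}{p_0\,E\rho_\tau(U)}.$$
*Suppose (A4) holds, $\log n=o(D)$, and the tuning is admissible. There are constants $\kappa_0,\lambda_0>0$, not depending on $\tau$ or the law of $U$, such that $\kappa\ge\kappa_0$ implies*
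$$\Pi\{\min_jQ(g_j)\ge\lambda_0\sigma^2D^4/n\mid\text{data}\}\to1\quad\text{in probability}.$$

The proof is in Supplement A.7. The number $\kappa$ is the familiar ratio of sampling variance to working posterior variance (cf. Yang et al., 2016). For Gaussian errors it tends to infinity as $\tau\to1$.

For fixed $\tau$, both $\kappa$ and $\sigma$ can be made arbitrarily large by taking $|U|\le1$ and $p_0$ small. Hence the condition $D^4=o(n)$ in Theorem 3.2 is sharp. If it fails, there is a law under which every null nonlinear part is selected along a subsequence.

## 5 Discussion and conclusion

The elicitation (1) links size to roughness because the two are linked for draws from the prior. For a fixed smooth function this link disappears as the basis grows, and the indicator follows roughness. One remedy is the rescaling in Corollary 4.2. Another is to report $\Pi(\|g_j\|_\infty>c\mid\text{data})$, which can be computed from the same posterior sample. By Corollary 3.3, it tends to one if $\|g_j^*\|_\infty>c$ and to zero if $\|g_j^*\|_\infty<c$, for all $D$ allowed by (A4).

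The loss of smooth effects is not caused by the asymmetric Laplace likelihood. Supplement A.10 shows that Section 3 and the sufficiency part of Theorem 4.1 also hold for Gaussian additive mean regression.

Our results are asymptotic and concern the exact posterior. They do not contradict the empirical findings of KLM26, who use $D=10$. The necessity in Theorem 4.1 refers to the whole class $\mathcal P_\nu$, so a particular law may tolerate more tunings. We have not treated superpolynomially small $\alpha_n$ or a growing number of covariates.

## Supplementary Material A: Proofs

Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to Lebesgue measure, and a subscript $n$ marks their empirical versions. Constants $C$ do not depend on $n$. All arguments also apply along subsequences.

Let $P_h$ be the orthogonal projector onto $\mathcal S$, and let $\mathcal A$ be the space of additive splines. Every $u\in\mathcal A$ can be written as $\sum_ju_j(x_j)$ with $\sum_j\|u_j\|^2=\|u\|^2$, by centering all summands but the first. We put $z_j(u)=z(u_j)$.

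### A.1 Spline facts

**(S1)** The four B-splines that are nonzero on a knot interval are linearly independent there. Hence $\|\sum\xi_kB_k\|^2\asymp h\sum\xi_k^2$, and for $u\in\mathcal A$,
$$\|u\|_\infty\le Ch^{-1/2}\|u\|,\qquad|z_j(u)|\le C_1h^{-3/2}\|u\| .$$
For $g\in\mathcal S$, the function $g''$ is piecewise linear and takes the values $z(g)/h$ at the knots. Thus $Q(g)=h^2\sum_kg''(kh)^2\ge h\|g''\|^2$.

**(S2)** For $f\in C^\nu$, $2<\nu\le4$, there is $\check f\in\mathcal S$ with $\|f-\check f\|_\infty=O(h^\nu)$ and $\|f''-\check f''\|_\infty=O(h^{\nu-2})$ (Schumaker, 2007, Chapter 6).

**(S3)** If $F$ is orthogonal to $B_2,\dots,B_{m-2}$, then $\|P_hF\|\le C\|F1_{[0,3h]\cup[1-3h,1]}\|$. Indeed, only the six boundary B-splines contribute to $\langle F,g\rangle$ for $g\in\mathcal S$, and (S1) bounds their contribution.

**(S4)** The splines $w_k=B_{6k-4}-2B_{6k-3}+B_{6k-2}$, $1\le k\le m/6$, are supported on nonoverlapping intervals of length $6h$ and are orthogonal to linear functions. Let $P_{\mathcal Z}$ project onto their span $\mathcal Z$. Subtracting a linear Taylor polynomial on each interval gives $\|P_{\mathcal Z}g\|\le Ch^2\|g''\|$ for $g\in C^2$. In particular, $\|P_{\mathcal Z}g\|\le Ch^{3/2}|z(g)|$ for $g\in\mathcal S$.

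**(S5)** Let $\phi$ be the vector of an $L^2(P^X)$-orthonormal basis of $\mathcal A$. Then $|\phi(x)|^2\le CD$ by (S1). The expected squared Frobenius distance between its empirical Gram matrix and $I$ is thus at most $CD^2/n$. Hence $\|u\|_n^2=\{1+o_P(1)\}Eu(X)^2$ uniformly on $\mathcal A$.

From now on we work on design events of probability tending to one on which $\|\cdot\|_n\asymp\|\cdot\|$ on $\mathcal A$. There $\|\tilde x_j\|_\infty\asymp1$. Since empirical projections contract $\|\cdot\|_n$, we also have
$$\|\eta\|\asymp|\beta_0|+\sum_j(|\tilde\beta_j|+\|g_j\|).\tag{3}$$

**(S6)** Every $g\in\mathcal N_j$ has at least two zeros. Otherwise some linear function would have the sign of $g$ except at one point, contradicting empirical orthogonality. Hence $g'$ has a zero as well, and $\|g\|_\infty\le\sup g'-\inf g'\le\|g''\|$.

### A.2 Proof of Proposition 3.1

The density of $\log V$ at $\log x$ is $k(x)\propto x^{1/2}(1+x)^{-a-1/2}$. Thus $\Omega(v)=k(v/s_1)/k(v/s_0)$ gives the exact odds of $\gamma=1$ given $v$. Since $\Omega\ge\sqrt r$, we have $p_j\ge\Psi(0)$. The same bound, applied to the event $\{\|\text{part}\|_\infty\le c\}$, gives $\alpha\ge\sqrt r(1-\alpha)$. Hence $\Psi(0)\le\alpha$, and $r$ is bounded away from one.

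*Nonlinear parts.* Write $|z|^2=v\Xi$ with $\Xi\sim\chi^2_D/D$. The odds given $|z|^2=q$ equal $Ek\{q/(s_1\Xi)\}/Ek\{q/(s_0\Xi)\}$. We have
$$|\log k(x/\Xi)-\log k(x)|\le(a+\tfrac12)|\log\Xi|,\qquad Ee^{\pm(a+1/2)|\log\Xi|}\to1 .$$
So these odds are $\{1+o(1)\}\Omega(q)$ uniformly in $q$, which proves (a).

Let $T$ be the supremum norm of the part $g$ given $v=1$. By (S6), $T$ is at most twice the largest absolute partial sum of $z$. By Doob's inequality, each positive moment of $T$ is bounded.

Next take two smooth bump functions $\varphi_1,\varphi_2$ with disjoint supports in $(0,1)$. We have $CT\ge|\langle g,\varphi_i''\rangle|=|\langle g'',\varphi_i\rangle|$. For large $D$, these two inner products are independent centered Gaussians with variances tending to $\|\varphi_i\|^2$. Hence $ET^{-1}\le C$.

It follows that $VT^2$ satisfies the same two-sided bounds as $V$:
$$P(VT^2\le x)\asymp\min(1,x^{1/2}),\qquad P(VT^2>x)\asymp\min(1,x^{-a}).$$
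As $\alpha<1/2$, equation (1) gives $s_1\asymp c^2\alpha^{-2}$ and $s_0\asymp c^2\alpha^{1/a}$. Therefore $q_0:=(s_0^{2a}s_1)^{1/(2a+1)}\asymp c^2$. Statement (b) now follows from the identity
$$\Omega(q)^{2/(2a+1)}=\frac{r^{1/(2a+1)}+q/q_0}{1+r^{2a/(2a+1)}q/q_0}.\tag{4}$$

*Linear parts.* Let $\ell$ be the log-density of $\log(V\chi_1^2)$, and let $u_\alpha$ be the $\alpha$-quantile of this variable. The density is a convolution of log-concave densities, one of which has a Lipschitz logarithm. So $\ell$ is concave and Lipschitz. By integrability, there is $\iota>0$ such that $\ell'\ge\iota$ far to the left and $\ell'\le-\iota$ far to the right.

The event $\{\|\text{part}\|_\infty\le c\}$ equals $\{z^2\le q_c\}$ for some $q_c\asymp c^2$. The log-odds at $z^2=q_ce^y$ are
$$\Lambda_\alpha(y)=\ell(u_\alpha+y)-\ell(u_{1-\alpha}+y),$$
which is nondecreasing in $y$. It suffices to show that $\liminf\pm\Lambda_{\alpha_l}(y_l)>0$ whenever $y_l\to\pm\infty$ and $\alpha_l\to\alpha_0<1/2$.

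If $\alpha_0>0$, both arguments of $\ell$ enter the same tail and stay a positive distance apart, which gives the claim. If $\alpha_0=0$, the bounds on $\ell'$ give $e^{\ell(u_{\alpha_l})}\asymp\alpha_l\asymp e^{\ell(u_{1-\alpha_l})}$, so $\Lambda_{\alpha_l}(0)$ is bounded. On every bounded interval, $\Lambda_{\alpha_l}'\ge2\iota$ eventually. Monotonicity again gives the claim. ∎

### A.3 Prior mass

**Lemma A.1.** *Let the tuning be admissible, $1/n\le\varepsilon\le1$ and $R\ge1$. Let $\eta_0\in\mathcal A$ have norm bounded by a constant. Then*
$$\Pi(\|\eta-\eta_0\|\le R\varepsilon)\le n^C(CR)^{CD}\,\Pi(\|\eta-\eta_0\|\le\varepsilon).\tag{5}$$
*If moreover $\|\eta_0\|\le R\varepsilon$, then*
$$\Pi(\|\eta-\eta_0\|\le\varepsilon)\ge n^{-C}(CR)^{-CD}.\tag{6}$$

*Proof.* By (3) and prior independence, it suffices to treat each part separately, changing the radii by constant factors. By admissibility and A.2, the scales $s_1$ and their reciprocals are polynomially bounded. The intercept and each linear coefficient thus give mass at least $n^{-C}$ to an $\varepsilon$-interval with bounded center.

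Consider a nonlinear part with center $g_0$, and put $t=C_1h^{-3/2}R\varepsilon$.

*Case 1: $|z(g_0)|>2t$.* On the ball of radius $R\varepsilon$, the norm $|z|$ varies by a factor of at most 3. The marginal prior density $\pi(z)$ is radially decreasing. For $y\ge1$ we have $k(y^2x)\ge y^{-2a}k(x)$, and therefore $\pi(yz)\ge y^{-D-2a}\pi(z)$. The ratio of the masses of the two balls is thus at most $3^{D+2a}R^D$.

*Case 2: $|z(g_0)|\le2t$.* This includes the situation of (6). The event $t^2\le v\le2t^2$ has prior probability at least $n^{-C}R^{-2a}$. For a standard Gaussian vector $N$ and a symmetric set $B$, we have $P(N\in B+y)\ge e^{-|y|^2/2}P(N\in B)$. Hence, for such $v$,
$$\Pi(\|g-g_0\|\le\varepsilon\mid v)\ge e^{-2D}\,\Pi(\|g\|\le\varepsilon\mid v).$$

Given $v$, we can write $\|g\|^2=v\sum_{l=1}^D\lambda_lN_l^2$. Here $\lambda_1\ge\lambda_2\ge\dots$ are the eigenvalues of the form $\|g\|^2$ relative to $DQ(g)$, and $DQ(g)\ge\|g''\|^2$ by (S1). By (S6), $\lambda_1\le1$. For $l\ge3$, a function vanishing at the $l-1$ points $i/(l-2)$ satisfies $\|g\|^2\le(l-2)^{-4}\|g''\|^2$. The min-max principle gives $\lambda_l\le Cl^{-4}$. Using $D!\ge(D/e)^D$, we obtain
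$$\Pi(\|g\|\le\varepsilon\mid v)\ge\prod_{l=1}^DP\Big(N_l^2\le\frac{\varepsilon^2}{Dv\lambda_l}\Big)\ge\prod_{l=1}^D\frac{(l/D)^2}{CR}\ge(Ce^2R)^{-D}.$$
This lower bound proves both claims in Case 2. ∎

### A.4 Projections

Put $b_n=\sum_j\|f_j^*-P_hf_j^*\|$ and $W(x)=p_X(x)p(0\mid x)$. Let $\bar\eta$ be the projection of $\eta^*$ onto $\mathcal A$ in $L^2(W)$.

**Lemma A.2.** *If $f$ satisfies (A3), there is $\check f\in\mathcal S$ with $\|f-\check f\|=O(h^{3/2})$ and $\|f-\check f\|_\infty=O(h)$. Moreover, $Q(P_hf)=K_D(f)+o(1)$.*

*Proof.* Up to a linear function, $f(x)=\int(x-t)_+\,\mu(dt)$ for a finite signed measure $\mu$ on $(0,1)$. The atoms of $\mu$ are the jumps of $f'$.

On the real line, the function $(x-\theta)_+-\sum_k(k-\theta)_+M_4(x-k)$ is uniformly bounded and vanishes for $|x-\theta|\ge2$. Rescaling by $h$ and integrating against $\mu$ gives $\check f$.

Now subtract from this function its $L^2(\mathbb R)$-projection onto the closed span of the $M_4(\cdot-k)$. This yields
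$$(x-\theta)_+=\sum_k\xi_k(\theta)M_4(x-k)+E_\theta(x),$$
where $E_\theta\in L^2(\mathbb R)$ is orthogonal to every $M_4(\cdot-k)$. The second differences $d(\theta)$ of $\xi(\theta)$ lie in $\ell^2(\mathbb Z)$. Both $E_\theta$ and $d(\theta)$ are continuous in $\theta$, and both shift by one when $\theta$ does. By compactness, their norms are bounded and their tails away from $\theta$ are uniformly small.

Taking second differences of the orthogonality relations gives $\sum_lM_8(k-l)d_l(\theta)=M_6(k-\theta)$. Hence $|d(\theta)|^2=\Theta(\theta)$ by Parseval's identity.

On $[0,1]$, put $F_t(x)=hE_{t/h}(x/h)$. Then
$$\zeta_h(t):=z\{P_h(\cdot-t)_+\}=(d_k(t/h))_{k=0}^m+z(P_hF_t).$$
By (S1), $\zeta_h(t)$ is bounded uniformly in $h$ and $t$. For fixed $t\in(0,1)$, (S3) and the tail property give $\|P_hF_t\|=o(h^{3/2})$. Thus $\zeta_h(t)=d(t/h)+o(1)$ in $\ell^2$.

By the tail property again, $\zeta_h(s)^\top\zeta_h(t)-1_{\{s=t\}}\Theta(t/h)\to0$ for all $s,t\in(0,1)$. Integrating against $\mu\otimes\mu$ and applying dominated convergence completes the proof. ∎

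**Lemma A.3.** $\|\bar\eta-\beta_0^*-\sum_jP_hf_j^*\|=o(1)\,b_n$.

*Proof.* Let $u=\sum_ku_k$ be this difference, and put $e_j=f_j^*-P_hf_j^*$. The normal equations give
$$\int Wu^2=\sum_{j,k}\int We_ju_k=\sum_{j,k}\langle e_j,(I-P_h)\mathcal T_{jk}u_k\rangle .$$
For $j\ne k$, $\mathcal T_{jk}$ is the integral operator whose kernel is the $(j,k)$ marginal of $W$. It is compact and $P_h\to I$ strongly, so $\|(I-P_h)\mathcal T_{jk}\|\to0$.

The operator $\mathcal T_{jj}$ multiplies by the continuous marginal $W_j$. For $g=\sum\xi_lB_l$, choose points $t_l\in[0,1]$ in the supports of the $B_l$. Uniform continuity and (S1) give $\|W_jg-\sum W_j(t_l)\xi_lB_l\|=o(1)\|g\|$, uniformly in $g$. Altogether, $\|u\|^2\le o(1)\,b_n\|u\|$. ∎

### A.5 Posterior contraction

We combine the convexity argument of Pollard (1991) with the prior mass ratio argument of Ghosal et al. (2000). Inequality (5) avoids a logarithmic factor multiplying $D$, which the sharp conditions require.

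**Lemma A.4.** *Under Assumption 1 and an admissible tuning,*
$$\|\eta-\bar\eta\|=O_\Pi(\varepsilon_n),\qquad\varepsilon_n=\sqrt{(D+\log n)/n}+hb_n .$$

*Proof.* Let $e=\eta^*-\bar\eta$. Then $\|e\|\le Cb_n$, and $\|e\|_\infty=O(h)$ by Lemma A.2 and (S1). We show that $\Pi(\|\eta-\bar\eta\|\ge t_n\mid\text{data})\to0$ whenever $t_n/\varepsilon_n\to\infty$. Since $\sqrt D\varepsilon_n\to0$, we may assume $\sqrt Dt_n\to0$.

Put $\Delta(u)=L(\bar\eta+u)-L(\bar\eta)$. The derivative of $t\mapsto E\{\rho_\tau(U-t)\mid x\}$ is $p(0\mid x)t+O(t^2)$, and $\int Weu=0$ for $u\in\mathcal A$. Hence, for $\|u\|\le t_n$,
$$E\Delta(u)/n=\tfrac12\int Wu^2+O(\|u\|\|e\|\|e\|_\infty+\|u\|_\infty\|u\|^2).$$

The contraction inequality states that applying 1-Lipschitz maps vanishing at zero to the summands at most doubles the expected supremum of an absolute Rademacher sum (Ledoux and Talagrand, 1991, Theorem 4.12). With symmetrization and Cauchy–Schwarz in an orthonormal basis of $\mathcal A$, it gives $E\sup_{\|u\|\le t_n}|\Delta(u)-E\Delta(u)|\le Ct_n\sqrt{nD}$. Therefore
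$$\sup_{\|u\|\le t_n}\Big|\Delta(u)-\frac n2\int Wu^2\Big|=o_P(nt_n^2).\tag{7}$$

Fix $\vartheta\in(0,1)$. With probability tending to one, (7) gives $\Delta(u)\le C\vartheta^2nt_n^2$ for $\|u\|\le\vartheta t_n$. By convexity, it also gives $\Delta(u)\ge lnt_n^2/C$ for $\|u\|\ge lt_n$ and all $l\ge1$.

Furthermore, $L(\bar\eta)/n\to E\rho_\tau(U)\in(0,\infty)$ in probability. Relative to its value at $\bar\eta$, the likelihood in (2) is thus at least $\exp(-C\vartheta^2nt_n^2)$ in the first region. In the second it is at most
$$(1+lt_n^2/C)^{-n}\le(1+l)^{-nt_n^2/C},$$
by Bernoulli's inequality. Summing over shells and using (5),
$$\Pi(\|\eta-\bar\eta\|\ge t_n\mid\text{data})\le n^Ce^{C\vartheta^2nt_n^2}\sum_{l\ge1}\{C(l+1)/\vartheta\}^{CD}(1+l)^{-nt_n^2/C}.$$
For small $\vartheta$ this tends to zero, because $nt_n^2/(D+\log n)\to\infty$. ∎

### A.6 Proofs of Theorem 3.2, Corollary 3.3 and Proposition 3.4

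Lemmas A.3 and A.4 together with (S1) give
$$|z(g_j)-z(P_hf_j^*)|=O_\Pi(h^{-3/2}\varepsilon_n)+o(1)\,h^{-3/2}b_n.\tag{8}$$
By Lemma A.2, $b_n=O(h^{3/2})$. If $D^4=o(n)$, the right side of (8) is therefore $o_\Pi(1)$. Since $K_D(f_j^*)$ is bounded, Lemma A.2 yields $Q(g_j)=K_D(f_j^*)+o_\Pi(1)$.

Given the design and $g_j$, the indicator of $g_j$ is independent of the responses. By Proposition 3.1(a), $p_j=E[\Psi\{Q(g_j)\}\mid\text{data}]+o_P(1)$. For fixed $c$, the right side of (4) is Lipschitz in $q$ with constant $1/q_0\le C$, so the functions $\Psi$ are equicontinuous. This proves Theorem 3.2. The first claim of Corollary 3.3 is the case $K_D(f_j^*)=0$.

For the second claim, let $\check\eta=\beta_0^*+\sum_j\check f_j$, with $\check f_j$ from Lemma A.2. Then $\|\eta-\check\eta\|=O_\Pi(\varepsilon_n+h^{3/2})$. Let $H_{n,j}$ be the empirical projector onto the linear functions. By (3) and (S1),
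$$\|g_j-(I-H_{n,j})\check f_j\|_\infty=O_\Pi(\sqrt D\varepsilon_n+h)=o_\Pi(1).$$
The operator $H_{n,j}$ is bounded in the supremum norm. By the law of large numbers, $(I-H_{n,j})f_j^*\to g_j^*$ uniformly, and the claim follows.

For a law in $\mathcal P_\nu$, (S2) gives $b_n=O(h^\nu)$. Treating $D\ge\log n$ and $D<\log n$ separately, we obtain
$$\varepsilon_n=O(\sqrt{D/n}+h^{\nu+1}).\tag{9}$$
Now take $\check f_j$ from (S2), so that $\|\eta-\check\eta\|=O_\Pi(\sqrt{D/n}+h^\nu)$. If $D^5=o(n)$, (S1) gives $\sqrt D\,|z(g_j)-z(\check f_j)|=o_\Pi(1)$. Finally,
$$DQ(\check f_j)=Dh^2\sum_k\check f_j''(kh)^2\to\int(f_j^{*\prime\prime})^2 .$$
This proves Proposition 3.4. ∎

### A.7 Proof of Proposition 4.3

Let $\psi_i=\tau-1_{\{U_i<0\}}$. Define $\hat\eta\in\mathcal A$ by $np_0\langle\hat\eta,u\rangle=\sum_i\psi_iu(X_i)$ for all $u\in\mathcal A$.

Take a subspace of $\mathcal A$ of dimension $d\asymp D$. In an orthonormal basis of it, the coordinates of $\sqrt n\hat\eta/\sigma$ form a normalized sum of i.i.d. centered isotropic vectors of squared length $O(D)$. Their squared norm has mean $d$ and variance at most $2d+O(D^2/n)$. The projection of $\hat\eta$ onto the subspace therefore has squared norm $\{1+o_P(1)\}\sigma^2d/n$.

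Put $\varepsilon=\sigma\sqrt{D/n}/8$. Since $\dim\mathcal A\sim JD$ and $\dim\mathcal Z\sim D/6$, with probability tending to one,
$$\|\hat\eta\|\le9\sqrt J\,\varepsilon,\qquad\|P_{\mathcal Z}\hat\eta_j\|\ge3\varepsilon\quad\text{for all }j.\tag{10}$$

On the ball $\|u\|\le(9\sqrt J+2)\varepsilon$, we have $\|u\|_\infty\le\delta_n$ for some $\delta_n=O(D/\sqrt n)\to0$. By the identity of Knight (1998),
$$\rho_\tau(U_i-t)-\rho_\tau(U_i)+\psi_it=\int_0^t(1_{\{U_i<s\}}-1_{\{U_i<0\}})\,ds .$$
For $|t|\le\delta_n$, the right side is Lipschitz in $t$ with constant $1_{\{|U_i|\le\delta_n\}}$ and has mean $p_0t^2/2+O(|t|^3)$. Set $t=u(X_i)$ and sum over $i$. Symmetrization and contraction bound the expected supremum of the centered sum by $O(\varepsilon\sqrt{nD\delta_n})=o(D)$. Uniformly on the ball, we thus have
$$L(u)=L(\hat\eta)+\tfrac12np_0\|u-\hat\eta\|^2+o_P(D).$$

By convexity, every value of $L$ on $\{\|u-\hat\eta\|\ge2\varepsilon\}$ exceeds every value on $\{\|u-\hat\eta\|\le\varepsilon\}$ by at least $\frac32np_0\varepsilon^2-o_P(D)$. Moreover, $L(\hat\eta)/n\to E\rho_\tau(U)$ and $np_0\varepsilon^2/E\rho_\tau(U)=\kappa D/64$. By (2), (6) and (10),
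$$\Pi(\|\eta-\hat\eta\|\ge2\varepsilon\mid\text{data})\le n^C\exp\{C_2D-3\kappa D/128+o_P(D)\},$$
where $C_2$ does not depend on $\tau$ or the law of $U$. As $\log n=o(D)$, this tends to zero for $\kappa\ge\kappa_0:=43C_2$.

On the complementary event, (10) gives $\|P_{\mathcal Z}g_j\|\ge\varepsilon$ for all $j$. By (S4), $Q(g_j)\ge h^{-3}\varepsilon^2/C$, which is the assertion. ∎

### A.8 Approximation error transferred between covariates

**Lemma A.5.** *Let $J\ge2$. Let $h_l\to0$ be mesh widths and let $\vartheta_l\to0$ be positive. There is a law in $\mathcal P_\nu$ with $f_2^*=0$ such that $|z_2(\bar\eta)|\ge\vartheta_lh_l^{\nu-3/2}$ at mesh width $h_l$ for infinitely many $l$.*

*Proof.* Put $\delta_l=\max(\vartheta_l,h_l^{1/2})^{1/4}$ and $\varphi_l(x)=\cos(2\pi x/h_l)$. The Fourier transform of $M_4$ vanishes at $2\pi$, so (S3) gives $\|P_{h_l}\varphi_l\|\to0$. Also, $\|\varphi_l\|_{C^\nu}=O(h_l^{-\nu})$. Evaluating at $f=\varphi_l$ shows that the functionals
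$$f\mapsto\delta_l^{-1}h_l^{-\nu}\langle f-P_{h_l}f,\varphi_l\rangle$$
have unbounded norms on $C^\nu$. By the uniform boundedness principle, there is $f\in C^\nu$, which we may center, such that $e_l=f-P_{h_l}f$ satisfies
$$|\langle e_l,\varphi_l\rangle|\ge\delta_lh_l^\nu$$
along a subsequence. By (S2), $\|e_l\|=O(h_l^\nu)$.

Let $\bar w_l$ be the sum of the splines in (S4) at mesh width $h_l$. Then $|\bar w_l|\le2$, $\|\bar w_l\|\asymp1$ and $\int\bar w_l=\int\varphi_l=0$. For fixed $k$,
$$\langle e_l,\varphi_k\rangle=\langle e_l,(I-P_{h_l})\varphi_k\rangle=O(h_l^{\nu+1}),\qquad\langle\bar w_l,\bar w_k\rangle=O(h_l^2).$$
Since $h_l=o(\delta_l^4)$, we can thin and relabel the subsequence so that
$$\sum_l\delta_l^2\le\tfrac14,\qquad\sum_{k>l}\delta_k^2\le\delta_l^4,\qquad\sum_{k<l}\big(h_l^{-\nu}|\langle e_l,\varphi_k\rangle|+|\langle\bar w_l,\bar w_k\rangle|\big)\le\delta_l^4 .$$

Take $\eta^*(x)=f(x_1)$, an independent Gaussian error with $\tau$-quantile zero, and the continuous design density
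$$p_X(x)=1+\sum_k\delta_k^2\varphi_k(x_1)\bar w_k(x_2)\in[\tfrac12,\tfrac32].$$
Define $\mathcal Tg=\sum_k\delta_k^2\langle g,\varphi_k\rangle\bar w_k$. By construction, in $L^2$,
$$\mathcal Te_l=\delta_l^2\langle e_l,\varphi_l\rangle\bar w_l+O(\delta_l^4h_l^\nu),\qquad\|\mathcal T^*\bar w_l\|=O(\delta_l^2).$$

Write $\bar\eta=P_{h_l}f+u$. The normal equations read $\int p_Xu\tilde u=\langle\mathcal Te_l,\tilde u_2\rangle$ for all $\tilde u\in\mathcal A$. The choice $\tilde u=u$ gives $\|u\|=O(\delta_l^2h_l^\nu)$. The choice $\tilde u=\bar w_l(x_2)$ gives
$$\langle u_2,\bar w_l\rangle=\langle\mathcal Te_l,\bar w_l\rangle-\langle u_1,\mathcal T^*\bar w_l\rangle=\delta_l^2\langle e_l,\varphi_l\rangle\|\bar w_l\|^2+O(\delta_l^4h_l^\nu).$$
Thus $\|P_{\mathcal Z}u_2\|\ge\delta_l^3h_l^\nu/C$ for large $l$. By (S4), $|z_2(\bar\eta)|\ge\delta_l^3h_l^{\nu-3/2}/C$, which eventually exceeds $\vartheta_lh_l^{\nu-3/2}$. ∎

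### A.9 Proofs of Theorem 4.1 and Corollary 4.2

Put $x_n=D^2/\sqrt n$ and $y_n=D^{3/2-\nu}$. Conditions (ii) and (iii) say that $x_n=o(c_n)$ and $y_n=O(c_n)$. When both hold, (8) and (9) give
$$|z(g_j)-z(P_hf_j^*)|=o_\Pi(c_n).\tag{11}$$
Throughout, Proposition 3.1(b) converts posterior bounds on $|z|$ into selection decisions.

*Sufficiency.* If $g_j^*=0$, then $z(P_hf_j^*)=0$, and (11) shows that the nonlinear part is dropped. Now let $g_j^*\ne0$. Conditions (i) and (ii) imply $D^5=o(n)$. Proposition 3.4 and (i) then give $Q(g_j)/c_n^2\to\infty$, so the part is selected.

For the linear parts, apply (3) to $\eta-\check\eta$ with the approximants from (S2). This gives
$$\tilde\beta_j=\langle f_j^*,\tilde x_j\rangle_n+O_\Pi(\sqrt{D/n}+h^\nu)=\frac{\operatorname{Cov}\{f_j^*(X_j),X_j\}}{\operatorname{sd}(X_j)}+o_\Pi(c_n).$$
Since $c_n\to0$, the linear part is selected exactly when this covariance is nonzero, with probability tending to one.

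*Necessity of (ii) and (iii).* Suppose one of them fails. Along a subsequence, $c_n=O(x_n)$ or $c_n=o(y_n)$. Along a further subsequence, one of the following two cases holds.

*Case 1: $y_n=O(x_n)$.* Then $c_n=O(x_n)$. Also $n=O(D^{2\nu+1})$, so $\log n=o(D)$. Take an error with a Lipschitz density supported on $[-1,1]$, $\tau$-quantile zero and small $p_0$. For small enough $p_0$, we have $\kappa\ge\kappa_0$ and $\lambda_0\sigma^2x_n^2\ge c_n^2/\lambda$. By Proposition 4.3, null nonlinear parts are selected.

*Case 2: $x_n=o(y_n)$.* Then $c_n+x_n+hy_n=o(y_n)$. Choose $\vartheta_n\to0$ such that this sum is $o(\vartheta_ny_n)$, and take the law from Lemma A.5. Along a further subsequence, Lemma A.4 and (9) give
$$|z(g_2)|\ge\vartheta_ny_n-O_\Pi(x_n+hy_n).$$
Hence $|z(g_2)|/c_n\to\infty$, and a null part is selected.

*Necessity of (i).* Suppose (ii) and (iii) hold, but $Dc_n^2\ge\delta>0$ along a subsequence. Take a uniform design, Gaussian errors, $f_1^*(x)=\vartheta(x^2-1/3)$, and no other effects. Then $Q(P_hf_1^*)=4\vartheta^2h^2D$, which is below $\lambda c_n^2/2$ for small fixed $\vartheta>0$. By (11), this nonzero part is dropped. This proves Theorem 4.1.

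For Corollary 4.2(a), conditions (i) and (ii) force $D^5=o(n)$. Conversely, if $D^5=o(n)$, then $c_n^2=D^{-1/2}\max(x_n,y_n)$ satisfies all three conditions. Part (b) follows by substitution. Part (c) follows from (i) and (iii) on letting $\nu\downarrow2$. ∎

### A.10 Gaussian mean regression

Replace (A1) by $E(U\mid X)=0$, $E(U^2\mid X)\le C$ and $EU^2>0$, and keep (A2) for $p_X$ only. Use a Gaussian likelihood with an inverse gamma prior on the variance. Then (2) holds with $L(\eta)=\frac12\sum_i\{Y_i-\eta(X_i)\}^2$ and exponent $n/2+a_\delta$.

With $W=p_X$, we have $\Delta(u)=\frac n2\|u\|_n^2-\sum_i\{U_i+e(X_i)\}u(X_i)$. The last sum is centered, and a second moment bound shows that it is $O_P(t_n\sqrt{nD})$ uniformly over $\|u\|\le t_n$. Together with (S5), this gives (7).

The proofs for Section 3 and for sufficiency in Theorem 4.1 use the likelihood only through (2), (7), convexity, and the positive finite limit of $L(\bar\eta)/n$. They therefore carry over.

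## References

Bach, P. and Klein, N. (2022). Posterior concentration rates for Bayesian penalized splines. arXiv:2109.04288.

Bach, P. and Klein, N. (2024). Bayesian effect selection in additive models with an application to time-to-event data. arXiv:2401.00840.

Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Annals of Statistics* 28, 500–531.

Karvonen, T., Wynne, G., Tronarp, F., Oates, C. and Särkkä, S. (2020). Maximum likelihood estimation and uncertainty quantification for Gaussian process approximation of deterministic functions. *SIAM/ASA Journal on Uncertainty Quantification* 8, 926–958.

Klein, N., Carlan, M., Kneib, T., Lang, S. and Wagner, H. (2021). Bayesian effect selection in structured additive distributional regression models. *Bayesian Analysis* 16, 545–573.

Klein, N., Lee, A. W. Q. and Mateu, J. (2026). Bayesian effect selection for additive quantile regression with an application to air pollution thresholds. arXiv:2606.12164.

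Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. *Annals of Statistics* 26, 755–770.

Koenker, R., Ng, P. and Portnoy, S. (1994). Quantile smoothing splines. *Biometrika* 81, 673–680.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Narisetty, N. N. and He, X. (2014). Bayesian variable selection with shrinking and diffusing priors. *Annals of Statistics* 42, 789–817.

Naslidnyk, M., Kanagawa, M., Karvonen, T. and Mahsereci, M. (2023). Comparing scale parameter estimators for Gaussian process interpolation with the Brownian motion prior: leave-one-out cross validation and maximum likelihood. arXiv:2307.07466.

Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. *Econometric Theory* 7, 186–199.

Rossell, D. and Rubio, F. J. (2023). Additive Bayesian variable selection under censoring and misspecification. *Statistical Science* 38, 13–29.

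Scheipl, F., Fahrmeir, L. and Kneib, T. (2012). Spike-and-slab priors for function selection in structured additive regression models. *Journal of the American Statistical Association* 107, 1518–1532.

Schumaker, L. L. (2007). *Spline Functions: Basic Theory*, 3rd edn. Cambridge University Press.

Sriram, K. and Ramamoorthi, R. V. (2020). On posterior concentration rates for Bayesian quantile regression based on the misspecified asymmetric Laplace likelihood. arXiv:1812.03652.

Szabó, B., van der Vaart, A. W. and van Zanten, J. H. (2013). Empirical Bayes scaling of Gaussian priors in the white noise model. *Electronic Journal of Statistics* 7, 991–1018.

Yang, Y., Wang, H. J. and He, X. (2016). Posterior inference in Bayesian quantile regression with asymmetric Laplace likelihood. *International Statistical Review* 84, 327–344.
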